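# Sharp Rates for the Second Layer of Instability in Causal Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal estimate can be unstable because the effect is sensitive to the data distribution, or because the estimator commits to one best-fitting causal model. Bellot (2026) calls these two layers of instability, and shows that model-selective estimators are discontinuous when variables are continuous and overlap is imperfect. We remove both hypotheses and determine how large the discontinuity can be. In a randomized experiment on five binary variables, the maximum likelihood estimate of the treatment effect jumps by order $\sqrt{\epsilon\log(1/\epsilon)}$ at a distribution within total variation $\epsilon$ of the model. Over all diagrams on $d$ discrete variables with a randomized treatment, the largest jump is of order $\min\{1,\sqrt{d\epsilon\log(e/\epsilon)}\}$. We also classify the worst case by the confounding patterns allowed. If all c-components are cliques, there are no jumps at positive distributions and the worst error is of order $\min\{1,\sqrt{d\epsilon}\}$. Without confounding it is of order $\min\{1,d\epsilon\}$. Any one non-clique pattern produces the largest rate.

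## 1 Introduction

A general way to answer causal questions is to fit a structural causal model (SCM) to the data and then intervene on the fitted model (Xia et al., 2021; Zaffalon et al., 2024). Data rarely satisfy the constraints of a causal diagram exactly, so it matters how far a small discrepancy can move the answer.

Part of this sensitivity belongs to the problem. An identified effect can vary discontinuously with the data distribution (Robins and Ritov, 1997; Robins et al., 2003). Bellot (2026) calls this Layer 1, and argues that selecting a single SCM adds a separate Layer 2. The central result, Thm. 3 of that paper, states that model-selective estimators have a discontinuity of some size $\Delta>0$, for nonparametric classes over continuous variables with imperfect overlap. In its proof, the selected SCMs reproduce the data distributions exactly. The estimate therefore equals the true effect, and the discontinuity exhibited is already present in Layer 1. This leaves open whether Layer 2 occurs on its own, how large it is, and which kinds of diagram produce it.

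We answer these questions for discrete variables. We take the treatment to be **randomized**, so that the identification map is Lipschitz and Layer 1 is absent. Selection by maximum likelihood is nevertheless discontinuous. At distance $\epsilon$ from the model its jump can be of order $\sqrt{\epsilon\log(1/\epsilon)}$ (Thm. 1), whereas the difference in means moves by $O(\epsilon)$. No diagram does worse, up to a factor $\sqrt d$, whatever the sizes of the domains (Thm. 2). Both results are part of a three-level hierarchy that is sharp in $d$ and $\epsilon$ simultaneously (Thm. 3).

**Paper Outline.** Sec. 2 constructs the discontinuity. Sec. 3 gives the matching upper bounds and the hierarchy. Sec. 4 shows that posterior means and medians are displaced by the same order. Sec. 5 treats the Wasserstein loss and discusses limitations. Related work and all proofs are in the Appendix.

### 1.1 Preliminaries

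Let $\mathcal G$ be an acyclic causal diagram on $d$ variables with finite domains. The class $\mathbb M(\mathcal G)$ consists of all SCMs (Pearl, 2009) with mechanisms $V\leftarrow f_V(\mathbf{Pa}_V,\mathbf U_V)$ and independent exogenous variables on arbitrary domains. Two variables may share an exogenous argument only if a bi-directed edge joins them. We write $P_M$ for the observational distribution of $M$, and $\mathcal P(\mathcal G)=\{P_M:M\in\mathbb M(\mathcal G)\}$.

A *c-component* is a connected component of the bi-directed part of $\mathcal G$ (Tian and Pearl, 2002). Its *shape* is the graph formed by its bi-directed edges. A diagram is *Markov* if every shape is a single vertex, and *quasi-Markov* if every shape is a clique.

The treatment $X$ is binary and the outcome $Y$ lies in $[0,1]$. Put $\Psi_x(M)=\mathbb E[Y_x]$ and $\Psi=\Psi_1-\Psi_0$. We call $X$ *randomized* if it has no parents and no bi-directed edges. In that case, whenever $P_M(x)>0$, we have $\Psi_x(M)=\mathbb E_{P_M}[Y\mid x]$ and

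$$|\Psi_x(M)-\Psi_x(M')|\le d_{TV}(P_M,P_{M'})/P_M(x).\tag{1}$$

To see (1), note that $\mathbb 1\{X=x\}(Y-\Psi_x(M'))$ has mean zero under $P_{M'}$ and ranges over an interval of length one. When both arms have positive probability, we also write $\Psi(P_M)$ for $\Psi(M)$.

For a data distribution $Q$, define

$$L(Q,R)=\sum_{\mathbf v}Q(\mathbf v)\log R(\mathbf v),\qquad \mathcal R(Q)=\operatorname*{arg\,max}_{R\in\mathcal P(\mathcal G)}L(Q,R),$$

with $0\log0=0$. The *regret* of $M$ at $Q$ is $\max_{R\in\mathcal P(\mathcal G)}L(Q,R)-L(Q,P_M)$.

## 2 Can an estimate jump when identification is stable?

Bellot (2026) reads plug-in estimators as posterior modes under the log loss and a flat prior. We apply this rule to the whole class $\mathbb M(\mathcal G)$.

**Definition 1 (Model-selective summary).** A model-selective summary is a map $\hat\Psi(Q)=\Psi(M_Q)$ with $P_{M_Q}\in\mathcal R(Q)$. Ties may be broken in any way.

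**Definition 2 (Jump).** The jump of $\hat\Psi$ at $Q$ is

$$\operatorname{Jump}(Q)=\inf_{\eta>0}\ \sup\big\{|\hat\Psi(Q')-\hat\Psi(Q'')|:\ d_{TV}(Q,Q')\le\eta,\ d_{TV}(Q,Q'')\le\eta\big\}.$$

A jump of size $\Delta$ gives a sequence $Q_j\to Q$ with $\limsup_j|\hat\Psi(Q_j)-\hat\Psi(Q)|\ge\Delta/2$, which is the form of the conclusion in Bellot's Thm. 3. The jump does not depend on how ties are broken.

**Lemma 1 (Ties are jumps).** Let $X$ be randomized and $Q(x)>0$ for $x=0,1$. For every model-selective summary,

$$\operatorname{Jump}(Q)=\max_{R,R'\in\mathcal R(Q)}|\Psi(R)-\Psi(R')|.$$

The same holds with $\Psi_x$ in place of $\Psi$.

**Example 1 (A jump of one half).** Take $X,S,T\in\{0,1\}$ and $A,B,C\in\{\pm1\}$. The edges are $S\to A$, $X\to B$, $T\to C$, $A\leftrightarrow B\leftrightarrow C$, and $A,B,C\to Y$. Put $\sigma(1,s,t)=1$ and $\sigma(0,s,t)=(-1)^{s+t}$. Under $Q$, the variables $X,S,T,A,C$ are independent and uniform, $ABC=\sigma(X,S,T)$, and $Y=\mathbb 1\{ABC=1\}$.

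One likelihood maximizer satisfies the parity rule in the treated arm and has $\Psi=1/2$. Another satisfies it in the control arm and has $\Psi=0$. Hence $\operatorname{Jump}(Q)\ge1/2$. ∎

The data in Example 1 contradict the diagram grossly. Our first theorem shows that jumps persist arbitrarily close to the model, where they are much larger than the misspecification that causes them. Let $\mathcal G_*$ be the diagram on binary variables $X,W,Y,B,C$ with edges

$$X\to Y,\qquad X\to C,\qquad X\to W\to B,\qquad Y\leftrightarrow B\leftrightarrow C.$$

**Theorem 1 (Discontinuity under perfect overlap).** There is $\epsilon_0>0$ such that the following holds for all $0<\epsilon\le\epsilon_0$. There are strictly positive distributions $P\in\mathcal P(\mathcal G_*)$ and $Q$, with $P(X=1)=1/2$ and $d_{TV}(P,Q)\le\epsilon$, such that every model-selective summary satisfies

$$\operatorname{Jump}(Q)\ \ge\ \tfrac19\sqrt{\epsilon\log(1/\epsilon)}.$$

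By Lemma 1, the estimate of one of the means $\mathbb E[Y_x]$ jumps by at least half this amount.

The construction starts from data in which three patterns never occur. An SCM that excludes these patterns must either have no treatment effect or assign probability zero to the record $(1,1,1,1,1)$. Suppose the effect is $t$, and a fraction $\epsilon$ of the data is replaced by that record. Keeping the effect costs about $\epsilon\log(t/\epsilon)$ in log-likelihood, and discarding it costs about $t^2$. Intermediate choices pay both costs. The estimate therefore jumps when $t^2$ is of order $\epsilon\log(1/\epsilon)$.

The same mechanism operates in finite samples.

**Corollary 1 (One record).** There are distributions $P^{(n)}\in\mathcal P(\mathcal G_*)$ with $P^{(n)}(X=1)=1/2$ and the following property. Draw $n$ independent records from $P^{(n)}$. With probability tending to one, appending the single record $(1,1,1,1,1)$ lowers every model-selective summary of the empirical distribution by at least $\frac16\sqrt{(\log n)/n}$.

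The difference in sample means has standard error $O(n^{-1/2})$, and the extra record moves it by $O_p(1/n)$. The same record moves the fitted SCM's estimate by an unbounded number of standard errors.

## 3 A stability hierarchy for model-selective summaries

We next bound the damage that selection can do. The following result assumes neither randomization nor overlap, and it does not depend on the sizes of the domains.

**Theorem 2 (Stability of the selected distribution).** Let $P\in\mathcal P(\mathcal G)$, $d_{TV}(P,Q)\le\epsilon\le1/2$, and $R\in\mathcal R(Q)$. Then

$$d_{TV}(P,R)\le\begin{cases}2d\epsilon&\text{if $\mathcal G$ is Markov},\\[2pt] 3\sqrt{d\epsilon}&\text{if $\mathcal G$ is quasi-Markov},\\[2pt] 3\sqrt{d\epsilon\log(e/\epsilon)}&\text{for every }\mathcal G.\end{cases}$$

In the first two cases, $\mathcal R(Q)$ is a singleton for every strictly positive $Q$.

The two layers therefore compose. Selection enlarges a perturbation of size $\epsilon$ to at most the radius in Thm. 2, and the identification map then acts on that radius. In particular, a model-selective summary is continuous at any $P\in\mathcal P(\mathcal G)$ at which the effect is identified and continuous on the model. A jump due to Layer 2 alone must lie outside the model, as it does in Thm. 1.

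All three rates are attained. Let $\mathcal H$ be any family of shapes that contains the single vertex. An *instance* consists of:

- a diagram on at most $d$ variables, with shapes in $\mathcal H$ and $X$ randomized;
- a distribution $P\in\mathcal P(\mathcal G)$ with $P(X=1)=1/2$;
- a strictly positive $Q$ with $d_{TV}(P,Q)\le\epsilon$.

The *worst error* is the supremum of $|\hat\Psi(Q)-\Psi(P)|$ over instances and model-selective summaries. The *worst jump* is the corresponding supremum of $\operatorname{Jump}(Q)$.

**Theorem 3 (Layer 2 hierarchy).** For $d\ge d_0(\mathcal H)$ and $0<\epsilon\le1/2$, the worst error and worst jump are as follows, up to positive factors that depend only on $\mathcal H$.

| Shapes in $\mathcal H$ | Worst error | Worst jump |
|---|---|---|
| Only the single vertex | $\min\{1,d\epsilon\}$ | $0$ |
| Only cliques, at least one with an edge | $\min\{1,\sqrt{d\epsilon}\}$ | $0$ |
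| At least one non-clique | $\min\{1,\sqrt{d\epsilon\log(e/\epsilon)}\}$ | $\min\{1,\sqrt{d\epsilon\log(e/\epsilon)}\}$ |

The same table holds for the target $\mathbb E[Y_1]$. The lower bounds use at most three states per variable.

**Example 2 (Instrumental variables).** The diagram $Z\to A\to B$ with $A\leftrightarrow B$ is quasi-Markov, so its maximum likelihood fit is continuous at positive distributions. The fit is still not uniformly Lipschitz. In Appendix B.2 we solve a case exactly. An outlier of mass $\epsilon$ forces the fit to create a latent type of probability $\sqrt\epsilon$, and this moves the fitted distribution by at least $\sqrt\epsilon/2$. ∎

## 4 Effect-aligned summaries

Bellot (2026) proposes effect-aligned summaries, such as the posterior mean, as a continuous alternative to selection. Under the log loss, the posterior is

$$d\Pi_Q(M)\propto e^{nL(Q,P_M)}\,d\Pi_0(M).$$

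We assume that the prior does not neglect any part of the model: for some $\kappa>0$,

$$\Pi_0\{M:P_M\ge(1-\delta)R\text{ pointwise}\}\ge\delta^\kappa\qquad\text{for all }R\in\mathcal P(\mathcal G_*),\ 0<\delta\le\tfrac12.\tag{2}$$

Flat Dirichlet priors on sufficiently large finite exogenous domains, with uniformly chosen mechanisms, satisfy (2).

**Proposition 1 (Averaging does not reduce the displacement).** Let $0<\epsilon\le\epsilon_0$. There are $P\in\mathcal P(\mathcal G_*)$ with $P(X=1)=1/2$ and $Q$ with $d_{TV}(P,Q)\le\epsilon$ such that, for every prior satisfying (2) and every $n\ge800(\kappa+1)/\epsilon$,

$$\mathbb E_{\Pi_P}[\Psi]-\mathbb E_{\Pi_Q}[\Psi]\ \ge\ \tfrac1{10}\sqrt{\epsilon\log(1/\epsilon)}.$$

The same bound holds for posterior medians.

The condition on $n$ corresponds to a constant number of corrupted records. Averaging may smooth the transition between the two explanations of the data, but the estimate still travels a distance of the same order.

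## 5 The role of the loss and caveats

Bellot (2026) also uses the Wasserstein distance $d_{\mathcal W}$ as a measure of fit. Imperfect overlap is unnecessary for this loss too.

**Proposition 2 (Wasserstein selection).** Suppose the ground metric takes values in $[1,D]$ on distinct points and equals $1$ on points that differ in one coordinate. Let $M_Q$ minimize the 1-Wasserstein distance $d_{\mathcal W}(Q,P_M)$ over $\mathbb M(\mathcal G)$.

1. On the binary diagram $Z\leftarrow X\to Y$, the map $Q\mapsto\Psi_1(M_Q)$ jumps by at least $3-2\sqrt2$ at some $Q$ with $Q(X=1)=1/2$.
2. On every diagram, $d_{TV}(P,P_{M_Q})\le2D\,d_{TV}(P,Q)$ for all $P\in\mathcal P(\mathcal G)$.

Discontinuity and amplification are thus different properties. Wasserstein selection can jump, but its error near the model is linear in $\epsilon$. Likelihood selection in quasi-Markov diagrams does not jump at positive distributions, but its error can be of order $\sqrt\epsilon$.

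Our results have four limitations.

First, they are worst-case statements. In Thm. 1, $P$ depends on $\epsilon$ and has very small cells, although both treatment arms have probability $1/2$. We have not optimized constants, and the proof gives a very small $\epsilon_0$.

Second, Thm. 3 classifies families of confounding patterns. It does not assert that every individual diagram with a non-clique c-component has a jump.

Third, the middle row of Thm. 3 uses the convention that one exogenous variable may act on an entire clique.

Fourth, our upper bounds are proved for finite domains and exact likelihood maximizers.

## 6 Conclusion

The second layer of instability occurs without the first: fitting an SCM can produce a discontinuous estimate in a randomized experiment on a few binary variables. Under maximum likelihood, the worst-case size of this layer is determined by the allowed shapes of the c-components. It is linear in $\epsilon$ without confounding, of square-root order for cliques, and larger by a factor $\sqrt{\log(1/\epsilon)}$ otherwise. Only in the last case are there jumps at positive distributions, and there the worst jump is of the same order as the worst error.

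# Appendix

## A Related Work

The distinction between the two layers, and between model-selective and effect-aligned summaries, is due to Bellot (2026). The stability hierarchy in that paper orders lower bounds for Layer 1. The condition numbers of Schulman and Srivastava (2016) also concern the identification map. Our hierarchy is two-sided and holds where that map is Lipschitz.

Likelihoods of models with correlated errors are known to be multimodal. Drton and Richardson (2004) show this for Gaussian seemingly unrelated regressions. For discrete SCMs, Zaffalon et al. (2024) characterize the likelihood maximizers when the data are compatible with the model, use the linear structure of quasi-Markov models, and warn against inference from incompatible data. Our results quantify the consequences of slight incompatibility.

Maximum likelihood is not robust in general (Birgé, 2006), but it is robust in Hellinger distance on convex models (Baraud and Birgé, 2018). The quasi-Markov bound in Thm. 2 is a version of this fact for products of convex sets. It uses the first-order inequality for reverse information projections (Li, 1999). The Markov bound is elementary, and Cheng et al. (2018) give robust alternatives to maximum likelihood in that case. Prop. 2(2) is the automatic robustness of minimum distance estimators (Donoho and Liu, 1988). To our knowledge, the bound for arbitrary diagrams, the matching discontinuity, and the classification in Thm. 3 are new.

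We borrow several tools. Example 1 uses the bilocality argument of Branciard et al. (2012), and Example 2 uses the instrumental inequality of Pearl (1995). Constraining latent variables through events of probability zero, as we do in Lemma 3, follows Hardy (1993) and Fritz (2012). The reduction to finite exogenous domains is from Rosset et al. (2018) and Zhang et al. (2022). Lemma 5 is, up to its constant, a special case of a result of Kontorovich (2025). Prop. 1 uses the standard prior-mass argument for concentration near likelihood maximizers, a phenomenon studied by Berk (1966).

## B Proofs

### B.1 Proofs of statements in Sec. 2

**Lemma 2.** For every diagram on $d$ variables:

1. $\mathcal P(\mathcal G)$ is compact and contains the uniform distribution.
2. For $P,R\in\mathcal P(\mathcal G)$ and $\delta\in[0,1]$, some $R'\in\mathcal P(\mathcal G)$ satisfies $R'\ge(1-\delta)^dP+\delta^dR$ pointwise.
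3. $\mathcal R(Q)$ is nonempty, and its elements are positive on the support of $Q$. If $Q_j\to Q$, $R_j\in\mathcal R(Q_j)$ and $R_j\to R$, then $R\in\mathcal R(Q)$.

*Proof.* (1) Merge exogenous variables that have the same children, leaving at most $2^d$. Let $\Omega$ be the joint domain. The vector $P_M\in\mathbb R^\Omega$ is the mean of a bounded function of any one exogenous variable. By Carathéodory's theorem, that variable can be given a law on at most $|\Omega|+1$ points without changing $P_M$. Do this for each exogenous variable in turn. Only finitely many choices of mechanisms remain, so $\mathcal P(\mathcal G)$ is a finite union of continuous images of products of simplices. Mechanisms that output independent uniform noise give the uniform distribution.

(2) Take SCMs for $P$ and $R$ with independent exogenous variables. Give each endogenous variable a private coin that selects its mechanism from the second SCM with probability $\delta$, and from the first otherwise. Keep only the two events on which all coins agree.

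(3) The function $L$ is jointly upper semicontinuous. Indeed, each term $Q(\mathbf v)\log R(\mathbf v)$ is nonpositive, vanishes when $Q(\mathbf v)=0$, and is continuous into $[-\infty,0]$ when $Q(\mathbf v)>0$. By (1), the maximum is attained and finite. This gives the first sentence.

Fix $S\in\mathcal P(\mathcal G)$ and $\delta\in(0,1)$. Applying (2) to $S$ and the uniform distribution gives a strictly positive $S^\delta\in\mathcal P(\mathcal G)$ with $S^\delta\ge(1-\delta)^dS$. Then

$$L(Q,R)\ge\limsup_jL(Q_j,R_j)\ge\lim_jL(Q_j,S^\delta)\ge L(Q,S)+d\log(1-\delta).$$

Let $\delta\to0$. ∎

We keep the notation $S^\delta$ below. Note that $S^\delta\to S$ as $\delta\to0$. A randomized treatment that is a fair coin under $S$ remains so under $S^\delta$.

**Proof of Lemma 1.** The map $\Psi$ is continuous at every $R$ with both arms positive. Lemma 2(1) and (3) therefore give the inequality "$\le$".

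Conversely, let $R\in\mathcal R(Q)$ and $0<u<1$. We have

$$L\big((1-u)Q+uR,\cdot\big)=(1-u)L(Q,\cdot)+uL(R,\cdot).$$

The distribution $R$ maximizes the first term and, by Gibbs' inequality, uniquely maximizes the second. Thus $\hat\Psi((1-u)Q+uR)=\Psi(R)$. Apply this to $R$ and $R'$, and let $u\to0$. The argument for $\Psi_x$ is identical. ∎

**Verification of Example 1.** The factors of $X,S,T,Y$ are unconstrained and can be fitted exactly. It remains to maximize $\mathbb E_Q\log K(A,B,C\mid X,S,T)$, where $K(\cdot\mid x,s,t)$ is the law of the potential responses $(A_s,B_x,C_t)$. Put

$$I_x=\tfrac14\sum_{s,t}\sigma(x,s,t)\,\mathbb E[A_sB_xC_t].$$

Then $\mathbb E_Q[K\mid X=x]=(1+I_x)/8$. By Jensen's inequality, the objective is at most $\frac12\log\big((1+I_0)(1+I_1)/64\big)$.

Let $p=\Pr(A_0=A_1)$ and $q=\Pr(C_0=C_1)$. The pairs $(A_0,A_1)$ and $(C_0,C_1)$ are independent, so

$$I_1=\mathbb E\Big[\tfrac{A_0+A_1}2B_1\tfrac{C_0+C_1}2\Big]\le pq,\qquad I_0=\mathbb E\Big[\tfrac{A_0-A_1}2B_0\tfrac{C_0-C_1}2\Big]\le(1-p)(1-q).$$

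Hence

$$(1+I_0)(1+I_1)\le1+\big(1-p(1-q)\big)\big(1-q(1-p)\big)\le2,$$

and the objective is at most $\frac12\log\frac1{32}$.

Let $u_1,u_2,u_3$ be independent uniform signs. The following two SCMs attain this bound:

- $A_s=u_1$, $C_t=u_2$, $B_1=u_1u_2$, $B_0=u_3$;
- $A_s=(-1)^su_1$, $C_t=(-1)^tu_2$, $B_0=u_1u_2$, $B_1=u_3$.

On the support of $Q$, each has $K=1/4$ in one arm and $K=1/8$ in the other. Their effects are $1/2$ and $0$. Lemma 1 applies. ∎

We now turn to $\mathcal G_*$. Every distribution in $\mathcal P(\mathcal G_*)$ has the form $\pi'(x,w)K(y,b,c\mid x,w)$, where $K(\cdot\mid x,w)$ is the law of $(Y_x,B_w,C_x)$. The distribution $\pi'$ is arbitrary and can be chosen independently of $K$. The effect $\Psi$ depends only on $K$. Define $a(K)=K(1,1,1\mid1,1)$ and

$$f(K)=K(C=1,B\ne Y\mid0,0)+K(C=1,B\ne Y\mid1,0)+K(B=1,C=0\mid0,1).$$

**Lemma 3.** Every SCM in $\mathbb M(\mathcal G_*)$ satisfies $a(K)\,|\Psi(K)|\le f(K)$.

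*Proof.* We have $|\Psi|\le\Pr(Y_0\ne Y_1)\le1$ and

$$a\le\Pr(B_1=1,C_1=1)\le\Pr(C_0=C_1=1)+\Pr(B_1=1,C_0=0).$$

The variables $Y$ and $C$ share no exogenous argument, so $(Y_0,Y_1)$ and $(C_0,C_1)$ are independent. Therefore

$$a|\Psi|\le\Pr(C_0=C_1=1,\ Y_0\ne Y_1)+\Pr(B_1=1,C_0=0).$$

When $Y_0\ne Y_1$, the value $B_0$ differs from one of them. The first probability is thus at most $\sum_x\Pr(C_x=1,B_0\ne Y_x)$. The three resulting terms are those of $f(K)$. ∎

**Construction.** For $\beta,\gamma\in[0,1]$, define a kernel $K_{\beta,\gamma}$ from two independent exogenous variables.

The first is shared by $Y$ and $B$, and is the pair $(Y_0,Y_1)$. With probability $\beta$ it equals $(0,1)$. Otherwise $Y_0=Y_1$ is a fair bit.

The second is shared by $B$ and $C$. It consists of $J$, uniform on $\{0,1,2,3\}$, and an independent $S\sim\mathrm{Bernoulli}(\gamma)$. Set

$$C_0=B_1=\mathbb 1\{J=0\},\qquad C_1=\mathbb 1\{J=1-S\},$$

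and let $B_0$ equal $Y_0,\ Y_1,\ 0,\ 1$ when $J=0,1,2,3$, respectively.

The kernel $K_{\beta,\gamma}$ is affine in each parameter. Directly from the definition,

$$\Psi(K_{\beta,\gamma})=\beta,\qquad a(K_{\beta,\gamma})=\gamma(1+\beta)/8,\qquad f(K_{\beta,0})=0.$$

Call the settings $(x,w)\ne(1,1)$ *regular*. On regular settings,

$$K_{0,\gamma}=K_{0,0},\qquad K_{1,0}\le4K_{0,0}.\tag{3}$$

For the first claim, $S$ plays no role when $x=0$. At $(1,0)$, changing $S$ amounts to exchanging $J=0$ with $J=1$, which leaves $B_0$ unchanged when $Y_0=Y_1$.

For the second claim, consider a setting $(x,0)$. Both kernels vanish on $\{C=1,B\ne Y\}$. On each of the other six triples, $K_{0,0}\ge1/8$ and $K_{1,0}\le1/2$. At $(0,1)$, both kernels give $(B,C)$ the same law, independently of $Y$. Since $Y$ is a fair bit under $K_{0,0}$, the ratio there is at most $2$.

Let $\pi(0,0)=\pi(0,1)=1/4$, $\pi(1,0)=1/2$ and $\pi(1,1)=0$. Let $N$ be the point mass at $(1,1,1,1,1)$. Put

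$$\ell=\log(1/\epsilon),\qquad t=\tfrac13\sqrt{\epsilon\ell},\qquad P=\pi K_{t,0},\qquad Q_\lambda=\frac{P+\lambda N}{1+\lambda}\quad(0\le\lambda\le\epsilon).$$

Fix $\epsilon_0\le1/8$ so that all $\epsilon\le\epsilon_0$ satisfy

$$\ell\ge1600,\qquad \sqrt\epsilon\le t\le\tfrac12,\qquad t\ge120\epsilon,\qquad \frac{\ell/324-14}{1+\epsilon}\ge\frac{\ell}{400}.$$

**Lemma 4 (Likelihood barrier).** Let $\epsilon\le\epsilon_0$ and $\lambda\in[0,\epsilon]$. Suppose $M\in\mathbb M(\mathcal G_*)$ has regret less than $\epsilon\ell/400$ at $Q_\lambda$. Then:

- (a) $\Psi(M)\notin[t/3,2t/3]$;
- (b) if $\lambda=0$, then $\Psi(M)>2t/3$;
- (c) if $\lambda=\epsilon$, then $\Psi(M)<t/3$.

*Proof.* Let $K$ be the kernel of $M$. Define

$$c(K)=\mathrm{KL}(P\,\|\,\pi K),\qquad F_\lambda(K)=-c(K)+\lambda\log a(K).$$

Up to terms that do not involve $K$, the likelihood $L(Q_\lambda,\pi'K)$ equals $F_\lambda(K)/(1+\lambda)$. By the choice of $\epsilon_0$, it suffices to show that whenever a conclusion fails, some kernel $K'$ satisfies

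$$F_\lambda(K')-F_\lambda(K)\ge\epsilon\ell/324-14\epsilon.\tag{4}$$

**Cost of an arbitrary kernel.** The three events in $f$ lie outside the support of $P$, and $\pi\ge1/4$ on regular settings. Jensen's inequality and Lemma 3 give

$$c(K)\ge-\log\big((\pi K)(\operatorname{supp}P)\big)\ge f(K)/4\ge a|\Psi|/4.\tag{5}$$

Under both $P$ and $\pi K$, the treatment is a fair coin. Let $\Delta_x$ be the difference between their values of $\mathbb E[Y\mid x]$. Marginalizing to $(X,Y)$ and applying Pinsker's inequality in each arm gives

$$c(K)\ge\Delta_0^2+\Delta_1^2\ge(\Psi-t)^2/2.$$

Averaging this with (5),

$$c(K)\ge a|\Psi|/8+(\Psi-t)^2/4.\tag{6}$$

Suppose $\lambda=0$ and $\Psi\le2t/3$. Then $c(K)\ge t^2/36=\epsilon\ell/324$, while $c(K_{t,0})=0$. This proves (b), and also (a) for $\lambda=0$.

Now let $\lambda>0$. For $b>0$ we have $\max_{a>0}(\lambda\log a-ab)=\lambda\log(\lambda/b)-\lambda$. Take $b=t/24$ and use $\log24-1<3$. Then (6) gives

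$$F_\lambda(K)\le-(\Psi-t)^2/4+\lambda\log(\lambda/t)+3\lambda\qquad\text{whenever }\Psi(K)\ge t/3.\tag{7}$$

**Keeping the effect.** Take $\gamma=\lambda/t\le1$. On regular settings, (3) implies $K_{1,0}\le4K_{t,0}$, and

$$K_{t,\gamma}\ge(1-t)K_{0,0}+t(1-\gamma)K_{1,0}=K_{t,0}-\lambda K_{1,0}\ge(1-4\lambda)K_{t,0}.$$

Hence $c(K_{t,\gamma})\le-\log(1-4\lambda)\le8\lambda$. Since $a(K_{t,\gamma})\ge\lambda/(8t)$,

$$F_\lambda(K_{t,\gamma})\ge\lambda\log(\lambda/t)-11\lambda.$$

If $\Psi(K)\in[t/3,2t/3]$, comparison with (7) gives a gap of at least $t^2/36-14\lambda$. This implies (4) and proves (a).

**Discarding the effect.** Put $P^\circ=\pi K_{0,0}$. By (3), $\pi K_{0,1}=P^\circ$ and $\pi K_{1,0}\le4P^\circ$. Therefore

$$c(K_{0,1})\le\chi^2(P\,\|\,P^\circ)=t^2\chi^2(\pi K_{1,0}\,\|\,P^\circ)\le3t^2=\epsilon\ell/3.\tag{8}$$

Since $a(K_{0,1})=1/8$, we get $F_\epsilon(K_{0,1})\ge-\epsilon\ell/3-3\epsilon$.

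If $\Psi(K)\ge t/3$, then (7) and $t\ge\sqrt\epsilon$ give $F_\epsilon(K)\le-\epsilon\ell/2+3\epsilon$. The gap is at least $\epsilon\ell/6-6\epsilon$. This implies (4) and proves (c). ∎

**Proof of Theorem 1.** Replace $P$ by the strictly positive $P^\delta$, and put $Q^{(\delta)}_\lambda=(P^\delta+\lambda N)/(1+\lambda)$.

We claim that for small $\delta>0$, conclusions (a)–(c) hold for every $\lambda\in[0,\epsilon]$ and every $R\in\mathcal R(Q^{(\delta)}_\lambda)$. If not, compactness gives $\delta_j\to0$, $\lambda_j\to\lambda$, and maximizers $R_j\to R$ that all violate the same conclusion. By Lemma 2(3), $R\in\mathcal R(Q_\lambda)$. Each violation is a closed condition and $\Psi$ is continuous at $R$, so $R$ contradicts Lemma 4.

Fix such a $\delta$. Let $\Lambda_+$ be the set of $\lambda$ at which some maximizer has $\Psi\ge2t/3$. Let $\Lambda_-$ be the set at which some maximizer has $\Psi\le t/3$. Both are closed by Lemma 2. They cover $[0,\epsilon]$ by (a), and are nonempty by (b) and (c). They therefore share a point $\lambda_*$.

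The distribution $Q=Q^{(\delta)}_{\lambda_*}$ is strictly positive and within $\epsilon$ of $P^\delta$. It has maximizers $R_+$ and $R_-$ with

$$\Psi(R_+)-\Psi(R_-)\ge t/3=\tfrac19\sqrt{\epsilon\ell}.$$

Lemma 1 completes the proof. ∎

**Proof of Corollary 1.** Take $\epsilon=1/n$ and $P^{(n)}=P=\pi K_{t,0}$, for $n$ large. Let $P_n$ be the empirical distribution. We have $P^\circ/2\le P\le4P^\circ$, where $P^\circ$ does not depend on $n$. Also $\|P_n-P\|_1=O_p(n^{-1/2})=o_p(t)$.

**Before the record is added.** Every $R\in\mathcal R(P_n)$ satisfies

$$\mathrm{KL}(P_n\|R)\le\mathrm{KL}(P_n\|P)\le\chi^2(P_n\|P)=O_p(1/n).$$

Pinsker's inequality and (1) give $\Psi(R)=t+o_p(t)$, uniformly over maximizers.

**After the record is added.** The empirical distribution is now $(P_n+\epsilon N)/(1+\epsilon)$. Let $\pi_n$ be the $(X,W)$ marginal of $P_n$. The selected kernel maximizes

$$F(K)=-\mathrm{KL}(P_n\|\pi_nK)+\epsilon\log a(K).$$

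With probability tending to one, $\pi_n\ge1/5$ on regular settings. As in (5), we then have $\mathrm{KL}(P_n\|\pi_nK)\ge a|\Psi|/5$. So every $K$ with $\Psi(K)\ge t/3$ satisfies

$$F(K)\le\epsilon\log(15\epsilon/t)-\epsilon\le-\epsilon\ell/2+3\epsilon.$$

On the other hand, the chain rule, (8), and the triangle inequality for the norm that defines $\chi^2(\cdot\|P^\circ)$ give

$$\mathrm{KL}(P_n\|\pi_nK_{0,1})\le\mathrm{KL}(P_n\|P^\circ)\le\chi^2(P_n\|P^\circ)\le\big(\sqrt3\,t+o_p(t)\big)^2.$$

Thus $F(K_{0,1})\ge-(1/3+o_p(1))\epsilon\ell$. With probability tending to one, every maximizer therefore has $\Psi<t/3$, and the estimate falls by at least $t/2=\frac16\sqrt{(\log n)/n}$. ∎

### B.2 Proofs of statements in Sec. 3

**Proof of Theorem 2.** Let $\rho=d_{TV}(P,Q)$. If $\rho=0$, then $R=P$ by Gibbs' inequality. Otherwise, put $\tilde P=\min(P,Q)/(1-\rho)$. This is a distribution with $d_{TV}(P,\tilde P)\le\rho$, and both $P$ and $R$ are positive on its support. Moreover, $Q=(1-\rho)\tilde P+\rho N'$ for some distribution $N'$.

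Write $E=\mathbb E_{\tilde P}\log(P/R)$. Since $\tilde P\le P/(1-\rho)$ and $-\log(1-\rho)\le2\rho$, we have $\mathrm{KL}(\tilde P\|R)\le E+2\rho$. By Pinsker's inequality,

$$d_{TV}(P,R)\le\rho+\sqrt{\rho+E/2}.\tag{9}$$

**Arbitrary diagrams.** Take $R'$ from Lemma 2(2) with $\delta=\rho$. Use $R'\ge(1-\rho)^dP$ when integrating against $\tilde P$, and $R'\ge\rho^dR$ when integrating against $N'$. Optimality of $R$ gives

$$0\ge\mathbb E_Q\log(R'/R)\ge(1-\rho)\big(E+d\log(1-\rho)\big)+\rho\,d\log\rho.$$

Since $-(1-\rho)\log(1-\rho)\le\rho\le\epsilon\le1/2$, it follows that

$$E\le2d\rho\log(e/\rho)\le2d\epsilon\log(e/\epsilon).$$

Substituting in (9) proves the bound, with constant $1+\sqrt2<3$.

**Quasi-Markov diagrams.** Choose SCMs for $P$ and $R$. They factor over the at most $d$ c-components as $P=\prod_jP_j$ and $R=\prod_jR_j$. Here $R_j(\mathbf v)$ is the probability that $f_V(\mathbf{pa}_V,\mathbf U_V)=v$ for every $V$ in component $j$.

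The factors can be varied independently. The set of possible $j$th factors is convex, because a coin shared by the whole clique can choose between two sets of mechanisms.

Replace $R_j$ by $(1-u)R_j+uP_j$ and differentiate the likelihood at $u=0$. Optimality gives $\mathbb E_Q[P_j/R_j]\le1$, so $\mathbb E_{\tilde P}[P_j/R_j]\le1/(1-\rho)$. By Jensen's inequality, $\mathbb E_{\tilde P}\log(P_j/R_j)\le2\rho$. Summing over $j$ gives $E\le2d\epsilon$, and (9) proves the bound.

For any strictly positive $Q$, each map $R_j\mapsto\sum_{\mathbf v}Q(\mathbf v)\log R_j(\mathbf v)$ is strictly concave where it is finite. Each factor therefore has a unique maximizer, and $\mathcal R(Q)$ is a singleton. This includes the Markov case.

**Markov diagrams.** The factors are now unconstrained conditional distributions, so $Q(\mathbf{pa}_j)R_j=Q(v_j,\mathbf{pa}_j)$. Replacing the factors one at a time in topological order gives

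$$d_{TV}(P,R)\le\sum_jd_{TV}\big(P(\mathbf{pa}_j)P_j,\ P(\mathbf{pa}_j)R_j\big).$$

Both distributions in the $j$th term are within $\epsilon$ of $Q(\mathbf{pa}_j)R_j$. The sum is therefore at most $2d\epsilon$. ∎

**Verification of Example 2.** Let $Z,B\in\{0,1,2\}$ and $A\in\{0,1\}$, and put $K(a,b\mid z)=\Pr(A_z=a,B_a=b)$. The numbers $\theta_z=K(0,z\mid z)$ satisfy $\theta_z\le\Pr(B_0=z)$, so $\sum_z\theta_z\le1$.

Conversely, given a probability vector $\theta$, draw $U\sim\theta$ and set $A=\mathbb 1\{Z\ne U\}$ and $B=(1-A)U$. This SCM has $K(0,z\mid z)=\theta_z$ and $K(1,0\mid z)=1-\theta_z$.

Let $P$ be its distribution when $\theta=(\frac12,\frac12,0)$ and $Z$ is uniform on $\{0,1\}$. Let $N$ be the point mass at $(Z,A,B)=(2,0,2)$, and put $Q=(1-\epsilon)P+\epsilon N$ with $0<\epsilon\le1/2$. The fitted law of $Z$ is its law under $Q$. The rest of the likelihood is at most

$$g(\theta)=\frac{1-\epsilon}4\sum_{z=0,1}\log\big(\theta_z(1-\theta_z)\big)+\epsilon\log\theta_2,$$

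with equality for the SCMs just described.

The function $g$ is strictly concave. At

$$\theta^*=\Big(\tfrac{1-\sqrt\epsilon}2,\ \tfrac{1-\sqrt\epsilon}2,\ \sqrt\epsilon\Big),$$

all three partial derivatives equal $\sqrt\epsilon>0$. Hence $\theta^*$ is the unique maximizer subject to $\sum_z\theta_z\le1$.

The event $\{Z\ne2,A=0,B=Z\}$ has probability $1/2$ under $P$. Under every $R\in\mathcal R(Q)$ it has probability $(1-\epsilon)(1-\sqrt\epsilon)/2$. Thus $d_{TV}(P,R)\ge\sqrt\epsilon/2$. ∎

**Lemma 5.** For distributions $R,S$ on a finite set and $k\ge1$,

$$d_{TV}(R^{\otimes k},S^{\otimes k})\ge\tfrac18\min\{1,\sqrt k\,d_{TV}(R,S)\}.$$

*Proof.* Choose an event whose two probabilities are $p$ and $p+\delta$, where $\delta=d_{TV}(R,S)$. Count its occurrences among the $k$ coordinates. Let $g(j)$ be $(j-kp)/\sqrt k$ clipped to $[-3,3]$, and put $\varphi(u)=\mathbb E\,g(\mathrm{Bin}(k,u))$. Then

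$$\varphi'(u)=k\,\mathbb E[g(T+1)-g(T)]\ge0,\qquad T\sim\mathrm{Bin}(k-1,u).$$

For $p\le u\le p+\min\{\delta,k^{-1/2}\}$, we have $|\mathbb ET-kp|\le\sqrt k$. By Chebyshev's inequality, both $T$ and $T+1$ are within $3\sqrt k$ of $kp$ with probability at least $3/4$. So $\varphi'(u)\ge\frac34\sqrt k$ on this interval, and

$$\varphi(p+\delta)-\varphi(p)\ge\tfrac34\min\{1,\sqrt k\delta\}.$$

The range of $g$ has length at most $6$, which gives the claim. ∎

**Proof of Theorem 3.**

**Upper bounds.** By (1), $|\Psi(R)-\Psi(P)|\le\min\{2,4d_{TV}(P,R)\}$, so Thm. 2 bounds the worst error. By Lemma 1, the worst jump is at most twice the worst error. It is zero when $\mathcal R(Q)$ is a singleton, as in the first two rows. The same arguments apply to $\Psi_1$.

**Base instances.** For each row we choose a base diagram, a strictly positive model distribution $P_b$, and $Q_b=(1-s)P_b+sN_b$ with $0\le s\le\epsilon$. We will use $k$ copies of it.

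- *Row 1.* Use one binary variable, with $P_b=\mathrm{Bernoulli}(1/(2k))$, $N_b$ the point mass at $1$, and $s=\epsilon$. The maximizer is $R_b=Q_b$.
- *Row 2.* Use Example 2, with $P_b=P^\delta$ and $s=\epsilon$. By Lemma 2, for small $\delta$ the maximizer $R_b$ satisfies $d_{TV}(P_b,R_b)\ge\sqrt\epsilon/3$.
- *Row 3.* Assume first that $\epsilon\le\epsilon_0$, and use the instance in the proof of Thm. 1. The factor of $X$ is unconstrained, so its two maximizers satisfy $R_\pm(x)=Q_b(x)\ge1/3$. Then (1) gives $d_{TV}(R_+,R_-)\ge t/18$.

**Matching the shapes.** In row 2, some shape in $\mathcal H$ contains an edge. In row 3, some shape is connected and not a clique, so it contains an induced path on three vertices. Add binary variables without directed edges to enlarge the nontrivial c-component of the base diagram to that shape. Make them independent and uniform under both $P_b$ and $N_b$.

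Deleting the added variables from any SCM on the enlarged diagram gives an SCM on the base diagram. The likelihood is the base likelihood plus $\mathbb E\log R(\text{added}\mid\text{base})$, and the second term is maximized exactly by the uniform conditional law. Hence the maximizers are the base maximizers times the uniform distribution, and all distances above are unchanged.

Let $m$ be the resulting number of variables, which depends only on $\mathcal H$. For $d\ge d_0=m+2$, put $k=\lfloor(d-2)/m\rfloor\ge d/(6m)$.

**Taking copies.** On $k$ disjoint copies of the diagram, define

$$P=P_b^{\otimes k},\qquad Q=(1-s)P_b^{\otimes k}+sN_b^{\otimes k}.$$

Both are strictly positive, and $d_{TV}(P,Q)\le\epsilon$. Model distributions are products over the copies, and each copy has marginal $Q_b$ under $Q$. So $\mathcal R(Q)$ consists of the products of elements of $\mathcal R(Q_b)$.

In row 1, the event that all coordinates vanish gives

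$$d_{TV}(P,R_b^{\otimes k})\ge\big(1-\tfrac1{2k}\big)^k\big(1-(1-\epsilon)^k\big)\ge\tfrac14\min\{1,k\epsilon\}.$$

In rows 2 and 3, Lemma 5 gives, respectively,

$$d_{TV}(P,R_b^{\otimes k})\ge\tfrac18\min\{1,\sqrt{k\epsilon}/3\},\qquad d_{TV}(R_+^{\otimes k},R_-^{\otimes k})\ge\tfrac18\min\{1,\sqrt k\,t/18\}.$$

**Adding a treatment and an outcome.** Regard all variables so far as covariates $\mathbf v$, and let $\mathcal E$ be an event attaining the relevant total variation distance. Add a new randomized treatment $X$ and a new unconfounded binary outcome $Y$, whose parents are $X$ and all covariates. Under both $P$ and $Q$, let $X$ be an independent fair coin and set

$$\Pr(Y=1\mid x,\mathbf v)=\tfrac14+\tfrac x2\,\mathbb 1\{\mathbf v\in\mathcal E\}.$$

This preserves positivity and $d_{TV}(P,Q)$. The two new factors are unconstrained, so they are fitted exactly, and the covariate maximizers are unchanged.

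A covariate distribution $R$ now yields $\Psi=R(\mathcal E)/2$ and $\Psi_1=1/4+R(\mathcal E)/2$. This proves the error bounds in rows 1 and 2. By Lemma 1, it also proves the jump bound in row 3, and the worst error is at least half the worst jump.

Finally, for $\epsilon_0<\epsilon\le1/2$ in row 3, use the instance for $\epsilon_0$. This changes the bound by at most an absolute factor. ∎

### B.3 Proofs of statements in Sec. 4

We first check (2) for the priors mentioned in Sec. 4. By the proof of Lemma 2(1), there are fixed $m$ and $k$ such that every $R\in\mathcal P(\mathcal G_*)$ is generated by $m$ exogenous variables on $k$ points each. Call their laws $\mu_1,\dots,\mu_m$.

A flat Dirichlet vector dominates $(1-\delta/m)\mu_i$ with probability $(\delta/m)^{k-1}$. If this happens for every $i$ and the mechanisms are those of $R$, then $P_M\ge(1-\delta/m)^mR\ge(1-\delta)R$. There are finitely many choices of mechanisms, so (2) holds for large enough $\kappa$.

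**Proof of Proposition 1.** Use $P=Q_0$ and $Q=Q_\epsilon$ from Lemma 4. Let $Q'$ be either of them, and take $R\in\mathcal R(Q')$. The SCMs with $P_M\ge(1-\epsilon)R$ have regret at most $2\epsilon$ and prior mass at least $e^{-\kappa\ell}$. Since $\ell\ge1600$ and $n\epsilon\ge800(\kappa+1)$,

$$\Pi_{Q'}\{\text{regret}\ge\epsilon\ell/400\}\le e^{-n\epsilon\ell/400+2n\epsilon+\kappa\ell}\le e^{-n\epsilon\ell/800+\kappa\ell}\le\epsilon.$$

By Lemma 4,

$$\Pi_P(\Psi>2t/3)\ge1-\epsilon,\qquad \Pi_Q(\Psi<t/3)\ge1-\epsilon.$$

The medians therefore differ by at least $t/3$. Because $|\Psi|\le1$, the means differ by at least $t/3-4\epsilon\ge3t/10=\frac1{10}\sqrt{\epsilon\ell}$. ∎

### B.4 Proofs of statements in Sec. 5

**Proof of Proposition 2.** The assumptions give $d_{TV}\le d_{\mathcal W}\le D\,d_{TV}$, and minimizers exist by Lemma 2(1).

(1) For $u\in[0,1]$, define $Q_u$ as follows. The treatment is a fair coin. If $X=0$, then $Y=Z=0$. If $X=1$, then $Y=Z\sim\mathrm{Bernoulli}(u)$.

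Suppose $u\ge1/2$. Consider the model distribution that agrees with $Q_u$ except that $Y$ and $Z$ are independent $\mathrm{Bernoulli}(\sqrt u)$ in the treated arm. Moving its mass on $\{Y\ne Z\}$ to $\{Y=Z=0\}$ within that arm produces $Q_u$. The cost is

$$\sqrt u\,(1-\sqrt u)\le(\sqrt2-1)/2.$$

Exchanging $0$ and $1$ in the treated arm gives the same bound for $u\le1/2$.

Now take any SCM $M$, and put $p=\Psi_1(M)$, $w=P_M(X=1)$ and $\mu=\Pr(Y_1=Z_1)$. Independence of $Y_1$ and $Z_1$ gives $1-\mu\ge\min\{p,1-p\}$. The events $\{X=1,Y=Z\}$ and $\{X=1,Y\ne Z\}$ show that

$$d_{TV}(Q_u,P_M)\ge\max\{\tfrac12-w\mu,\ w(1-\mu)\}\ge(1-\mu)/2.$$

The last step averages the two terms with weights $1-\mu$ and $\mu$.

Hence every minimizer has $p\le\sqrt2-1$ or $p\ge2-\sqrt2$. Both $Q_0$ and $Q_1$ lie in the model, so the selected value is $0$ at $u=0$ and $1$ at $u=1$. The sets of $u$ with a low and with a high selected value are thus nonempty and cover $[0,1]$. Their closures meet, and at a common point the jump is at least $3-2\sqrt2$.

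(2) By minimality and the triangle inequality,

$$d_{TV}(P,P_{M_Q})\le d_{\mathcal W}(P,P_{M_Q})\le2d_{\mathcal W}(P,Q)\le2D\,d_{TV}(P,Q).\qquad∎$$
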